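\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Nested Subset Schemes and the Minimax Risk of Distribution Estimation from Repeated Locally Private Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimax estimation of a distribution on $k$ symbols when each of $n$ users sends $T$ reports about the same sample, and each report is $\eps$-locally differentially private given the earlier ones. For $T=1$, Ye and Barg proved that the subset scheme is optimal.

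We show that repeating this scheme is exponentially suboptimal in $T$, and we determine how far it can be improved. If $\ln k\ge T\min(\eps,3\eps^2/2)$ and $n$ is large, the minimax risk is $\Theta(k/(n\Gamma))$ under $\ell_2^2$ loss and $\Theta(k/\sqrt{n\Gamma})$ under $\ell_1$ loss, where $\Gamma=\cosh^T\!\eps-1$ and the constants are absolute. Independent repetition achieves at best $\cosh^{2T}(\eps/2)$ in place of $\Gamma$, whatever the estimator. The order-optimal scheme performs a random walk on chains of nested subsets. The lower bound holds for all interactive protocols and cannot be deduced from the usual composition theorems. For smaller alphabets we find the exact exponent of the minimax risk.
\end{abstract}

\section{Introduction}
Local differential privacy \cite{DMNS06,DJW18} lets an analyst learn the distribution of an attribute in a population without seeing the value held by any one person. Each user randomizes her value so that no output is more than $e^\eps$ times likelier under one input than under another. Most of the theory assumes that she does so once. Deployed systems often query the same user many times, and some enforce the privacy level per report or per day \cite{EPK14,DKY17,Tang17}. When the value does not change, the privacy loss accumulates, and it is natural to ask how much accuracy it can buy.

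We answer this question for the estimation of a distribution on $k$ symbols. Each user holds one sample and sends $T$ reports. The mechanism for a report may depend on her earlier reports, but it must be $\eps$-locally differentially private. The whole sequence is then $T\eps$-private by adaptive composition. Our main interest is in large alphabets, for which $T$ reports are far from enough to identify the sample. This is the counterpart of the medium privacy regime of Ye and Barg \cite{YB18}.

\subsection{Existing results}
For one report, the subset scheme of \cite{YB18} and of Wang et al.\ \cite{Wang16} outputs a set of about $k/(e^\eps+1)$ symbols, favoring by a factor $e^\eps$ the sets that contain the sample. For $e^\eps\ll k$ its $\ell_2^2$ risk has order $ke^\eps/(n(e^\eps-1)^2)$, and \cite{YB18} gives a matching lower bound. The leading constant is optimal as well \cite{YB19}; see \cite{Pan26} for a recent treatment.

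For $T$ reports the known bounds are exponentially far apart. Averaging $T$ estimates reduces the $\ell_2^2$ risk by at most a factor $T$. In the other direction, one may apply the bound of \cite{YB18} at level $T\eps$. One may also compose R\'enyi divergences \cite{Mironov17} and use a lower bound in terms of the pairwise $\chi^2$-divergence, such as that of Shvets \cite{Shvets26}. This gives risk $\Omega\big(k/(n((2\cosh\eps-1)^T-1))\big)$. The optimal composition theorem \cite{KOV17} describes exactly how well two inputs can be told apart, but for large $k$ it yields nothing better (Remark~\ref{rem:pair}). Protocols that query a user repeatedly are studied in \cite{JMNR19}, with a focus on simulating them by sequential ones. To our knowledge, the minimax risk for $T$ reports has not been determined.

\subsection{Our contributions}
Put $\Gamma=\cosh^T\!\eps-1$. We prove that for $\ln k\ge T\min(\eps,3\eps^2/2)$ and $n\ge k^2/\Gamma$ the minimax $\ell_2^2$ risk is $\Theta(k/(n\Gamma))$, uniformly in all parameters, and we prove the corresponding result for $\ell_1$. Since $\cosh\eps-1=(e^\eps-1)^2/(2e^\eps)$, the case $T=1$ is the order-optimality theorem of \cite{YB18}.

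The upper bound comes from a new family of schemes, in which a report either selects a subset of the current set or withdraws the last selection. Once $\Gamma\ge1$, these schemes improve on independent subset reports by a factor of order at least $(2\cosh\eps/(1+\cosh\eps))^T$. The base tends to $2$ as $\eps$ grows. Already for $T=2$, they reduce the $\ell_2^2$ risk by $30\%$ in the limit of large $k$ and $\eps$.

The lower bound comes from an inequality for the R\'enyi entropy of order $3$ of the posterior distribution. By varying the order and adding a second construction, we also obtain the exact exponent of the minimax risk for $k=e^{RT}$, for every $R>0$ and $\eps>0$.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:new} presents the schemes and compares them with repetition. Section~\ref{sec:lb} proves the lower bound and collects the conclusions. Two longer proofs are in the appendices.

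\section{Preliminaries and problem formulation}\label{sec:pre}
\textbf{Notation:} Let $\cX=\{1,\dots,k\}$ with $k\ge2$, let $\Delta_k$ be the set of distributions on $\cX$, and let $p_U$ be the uniform one. We write $\lambda=e^\eps>1$ throughout. A mechanism $Q$ is \emph{$\eps$-private} if $Q(y|x)\le\lambda Q(y|x')$ for all $x,x',y$. Output alphabets are taken to be finite. For general alphabets the proofs are the same, with densities in place of probabilities.

\begin{definition}
A \emph{$T$-report scheme} is a conditional distribution
\[
Q(y_1,\dots,y_T|x)=\prod_{t=1}^TQ_t(y_t|x,y_1,\dots,y_{t-1})
\]
in which $Q_t(\cdot|\cdot,y_1,\dots,y_{t-1})$ is $\eps$-private for every $t$ and every $y_1,\dots,y_{t-1}$.
\end{definition}

Randomness independent of the input may be published with the first report at no cost. The samples $X^{(1)},\dots,X^{(n)}$ are i.i.d.\ with law $p$. The scheme is applied to each of them independently, giving transcripts $Y^{(1)},\dots,Y^{(n)}$. For $\ell\in\{\ell_2^2,\ell_1\}$ let
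\[
r^\ell_{k,n}(Q)=\inf_{\hat p}\sup_{p\in\Delta_k}\E\,\ell(\hat p,p),\qquad
r^\ell_{\eps,T,k,n}=\inf_Q r^\ell_{k,n}(Q),
\]
where the last infimum is over $T$-report schemes.

Let $q(y)\in\Delta_k$ be the posterior distribution of a \emph{uniform} input $X$ given the transcript $y$. The \emph{gain} of $Q$ is the $\chi^2$-information
\[
G(Q)=k\,\E\|q-p_U\|_2^2=k\,\E\|q\|_2^2-1=k\,\E q_X-1 .
\]
The role of this quantity in private estimation is known from \cite{YB19,NTL23}. If $Q(y|x)=P(y)L_y(x)$ for some distribution $P$, then
\begin{equation}\label{eq:gain}
1+G(Q)=\E_P\frac{\sum_xL(x)^2}{\sum_xL(x)} .
\end{equation}

Call $Q$ \emph{symmetric} if every permutation of $\cX$ can be matched by a permutation of the transcripts that leaves $Q$ unchanged. Any $T$-report scheme can be made symmetric without changing its gain: the user relabels $\cX$ by a uniformly random permutation, which she publishes.

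\begin{proposition}\label{prop:est}
Let $Q$ be symmetric with gain $G>0$, and let
\[
\hat p=p_U+\frac{k-1}{nG}\sum_{j=1}^n\big(q(Y^{(j)})-p_U\big).
\]
For every $p$ we have $\E\|\hat p-p\|_2^2\le (k-1)^2/(knG)$ and $\E\|\hat p-p\|_1\le k/\sqrt{nG}$.
\end{proposition}
\begin{IEEEproof}
By symmetry, $\E[q_x|X=x]=(1+G)/k$, and the other coordinates have equal conditional means. Hence $\E[q-p_U|X=x]=\frac G{k-1}(e_x-p_U)$, where $e_x$ is the $x$-th unit vector, and $\hat p$ is unbiased. Symmetry also gives $\E[\|q-p_U\|_2^2\,|X=x]=G/k$. This proves the first bound. The second follows from $\|v\|_1^2\le k\|v\|_2^2$.
\end{IEEEproof}

\section{New schemes}\label{sec:new}
A \emph{nested subset scheme} is specified by real numbers $\alpha_1,\dots,\alpha_T<\eps$. Put $\gamma_t=e^{\alpha_t}$ and $\theta_t=\gamma_t/\lambda\in(0,1)$. The reports sent so far determine a stack of subsets of $\cX$, each contained in the one below it. Initially the stack holds a copy of $\cX$ at each of the levels $-T,\dots,0$.

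Let $S$ be the top set before round $t$. The $t$-th report is either ``pop'', which removes $S$, or ``push $S'$'' with $S'\subseteq S$, which places $S'$ above $S$. Define the reference distribution
\[
P_t(\text{pop})=\frac{\gamma_t}{1+\gamma_t},\qquad
P_t(\text{push }S')=\frac{\theta_t^{|S'|}(1-\theta_t)^{|S|-|S'|}}{1+\gamma_t}.
\]
A user with sample $x$ reports according to
\begin{equation}\label{eq:scheme}
Q_t(\text{pop}|x)=\lambda^{-\one\{x\in S\}}P_t(\text{pop}),\qquad
Q_t(\text{push }S'|x)=\lambda^{\one\{x\in S'\}}P_t(\text{push }S').
\end{equation}
For $x\notin S$ this is $P_t$. For $x\in S$ the probabilities add up to $(\theta_t+1+\theta_t(\lambda-1))/(1+\gamma_t)=1$. As a function of $x$, the probability of a given report takes at most two values, with ratio $\lambda$. So \eqref{eq:scheme} defines a symmetric $T$-report scheme, and each round is an extremal configuration in the sense of \cite{YB18}.

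Let $P$ be the law of the transcript under the reference distributions, and let $h(x)$ be the highest level of the final stack whose set contains $x$. A push raises the level of the symbols in $S'$ by one, and a pop lowers the level of those in $S$ by one. Therefore
\begin{equation}\label{eq:lik}
Q(y|x)=P(y)\lambda^{h(x)} .
\end{equation}

\begin{example}
Let the four reports be: push $S_1$, push $S_2$, pop, push $S_3$. The final stack ends with $\cX\supseteq S_1\supseteq S_3$. The posterior is proportional to $\lambda^2$ on $S_3$, to $\lambda$ on $S_1\setminus S_3$, and to $1$ elsewhere. The set $S_2$ leaves no trace in it.
\end{example}

\begin{remark}
A report can be sampled with $O(k)$ independent biased coins, and by \eqref{eq:lik} the estimator needs only the final stack. No communication from the analyst is required. A push is the subset scheme on $S$, in the version with independent coordinates \cite{WBLJ17}. The pops resemble the backtracking used in noisy binary search \cite{FRPU94}.
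\end{remark}

Let $b_t=1$ for a push and $b_t=-1$ for a pop, and let $J_t=b_1+\dots+b_t$, with $J_0=0$. Under $P$ the $b_t$ are independent. Given $b=(b_1,\dots,b_T)$, the membership histories of the $k$ symbols are i.i.d. A push in round $u$ \emph{survives until $t$} if $J_v\ge J_u$ for $u\le v\le t$. Let $I_u^t$ be the indicator that round $u$ is such a push, and let $m_t=\min_{0\le u\le t}J_u$. Given $b$, a symbol lies in the top set after round $t$ with probability $\prod_{u\le t}\theta_u^{I_u^t}$. Since $\sum_{u\le t}I_u^t=J_t-m_t$, this probability equals $\lambda^{-J_t}\mu_t$, where
\begin{equation}\label{eq:mu}
\mu_t=\exp\Big(\eps m_t+\sum_{u\le t}\alpha_uI_u^t\Big).
\end{equation}

\begin{lemma}\label{lem:formula}
Let $M=1+(1-\lambda^{-1})\sum_{t=1}^TI_t^T\mu_t$. The gain of the nested subset scheme satisfies
\[
1+G\ge\E_P\frac{\mu_T\lambda^{J_T}}{M+\lambda^{J_T}/k}.
\]
\end{lemma}
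\begin{IEEEproof}
Level $m_T$ of the final stack holds $\cX$, and the higher levels correspond to the surviving pushes. Hence
\[
\E_P[\lambda^{h(x)}|b]=\lambda^{m_T}+\sum_{j>m_T}(\lambda^j-\lambda^{j-1})P(h(x)\ge j|b)\le M.
\]
By \eqref{eq:gain} and symmetry, $1+G=k\,\E_P[\lambda^{2h(1)}/\sum_x\lambda^{h(x)}]$. Keep only the event $h(1)=J_T$, whose probability given $b$ is $\lambda^{-J_T}\mu_T$, and apply Jensen's inequality to $\sum_{x\ne1}\lambda^{h(x)}$.
\end{IEEEproof}

If all $\alpha_t$ vanish, then $J_t$ is a fair random walk under $P$, and $\E_P\lambda^{J_T}=\cosh^T\!\eps$. The denominator $M$, however, then grows linearly with the height of the stack. We remove this loss by selecting slightly smaller subsets in the early rounds and slightly larger ones in the late rounds.

\begin{proposition}\label{prop:nested}
Let $\tau=\tanh\eps$ and $\alpha_t=A_t-A_{t-1}$, where
\[
A_t=-\frac2\tau\ln\Big(1+\frac{\tau^2}8\min(t,T-t)\Big).
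\]
If $\ln k\ge T\min(\eps,3\eps^2/2)$, then the nested subset scheme has $1+G\ge\frac1{300}\cosh^T\!\eps$.
\end{proposition}
The proof is in Appendix~\ref{ap:nested}. When $\cosh^T\!\eps$ is bounded, a simpler scheme suffices, and we obtain the following bounds.

\begin{proposition}\label{prop:ub}
For all $k,\eps,T$ there is a $T$-report scheme with $G\ge\frac16\min(1,T\eps^2)$. If $\ln k\ge T\min(\eps,3\eps^2/2)$, then for all $n$
\[
r^{\ell_2^2}_{\eps,T,k,n}\le\frac{3600\,k}{n\Gamma},\qquad r^{\ell_1}_{\eps,T,k,n}\le\frac{60\,k}{\sqrt{n\Gamma}} .
\]
\end{proposition}
\begin{IEEEproof}
Let $f:\cX\to\{\pm1\}$ be as balanced as possible, so that $f(X)$ has variance $v\ge8/9$ for uniform $X$. Send $T$ copies of $f(X)$, each flipped independently with probability $1/(1+\lambda)$. By the Cauchy--Schwarz inequality, $G$ is at least the squared correlation between any function of $X$ and any function of the transcript. For $f(X)$ and the sum of the reports, this squared correlation is $z/(1+z)$, where $z=vT\sinh^2(\eps/2)\ge2T\eps^2/9$. The first claim follows.

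If $\cosh^T\!\eps\le600$, then $\Gamma\le600\min(1,T\ln\cosh\eps)\le600\min(1,T\eps^2)$, so this scheme has $G\ge\Gamma/3600$. Otherwise Proposition~\ref{prop:nested} gives $G\ge\Gamma/600$. Now symmetrize and apply Proposition~\ref{prop:est}.
\end{IEEEproof}

\subsection{Comparison with independent subset reports}
The subset scheme with parameter $d$ outputs a $d$-element set $S$ with probability proportional to $\lambda^{\one\{x\in S\}}$. For $\beta\ge1$ put
\begin{equation}\label{eq:rho}
\rho_\beta=\max_{0\le\theta\le1}\frac{(1+\theta(\lambda^\beta-1))^{1/\beta}}{1+\theta(\lambda-1)} .
\end{equation}
For $\beta=2$ the maximum is attained at $\theta=1/(\lambda+1)$, the ratio $d/k$ chosen in \cite{YB18}, and $\rho_2=\cosh(\eps/2)$.

\begin{proposition}\label{prop:indep}
Let $Q$ consist of $T$ independent subset reports with any parameters $d_1,\dots,d_T$. Then $1+G(Q)\le4\cosh^{2T}(\eps/2)$. For fixed $\eps,T$ and $k\to\infty$, the factor $4$ can be replaced by $1+o(1)$.
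\end{proposition}
\begin{IEEEproof}
Let $P$ be uniform on the transcripts, and write $L(x)=\prod_tL_t(x)$ in \eqref{eq:gain}. The factors are independent under $P$. They satisfy $\sum_xL_t(x)=k$, $\E_PL_t(x)=1$ and $1\le\E_PL_t(x)^2\le\rho_2^2$. By symmetry it follows that $\E_PL_t(x)L_t(x')\le1$ for $x\ne x'$. So $\bar L=\frac1k\sum_xL(x)$ has mean $1$ and variance at most $\rho_2^{2T}/k$.

The event $\bar L\ge1/2$ contributes at most $2\rho_2^{2T}$ to \eqref{eq:gain}. Its complement has probability at most $4\rho_2^{2T}/k$, and on it the ratio in \eqref{eq:gain} is at most $k\bar L\le k/2$. This proves the first claim. For the second, note that $\bar L\to1$ in probability and that the ratio never exceeds $\lambda^T$.
\end{IEEEproof}

By Lemma~\ref{lem:vt} below, this bound on the gain limits every estimator. The table lists the base of the exponential growth of the gain on large alphabets.
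\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & base & small $\eps$ & large $\eps$\\\hline
Independent subset reports, at most & $\cosh^2(\eps/2)$ & $1+\eps^2/4$ & $e^\eps/4$\\\hline
Nested subset scheme (optimal) & $\cosh\eps$ & $1+\eps^2/2$ & $e^\eps/2$\\\hline
Limit implied by composition theorems & $2\cosh\eps-1$ & $1+\eps^2$ & $e^\eps$\\\hline
\end{tabular}
\end{center}

\begin{remark}
Take $T=2$, $\gamma_1=1/g$ and $\gamma_2=g$, where $g=(1+\sqrt5)/2$. Two pushes have $P$-probability $g^{-3}$ and give $\mu_2=1$ and $M\le g^2$. Thus $1+G\ge\lambda^2/(g^5+g^3\lambda^2/k)$. Let $k\to\infty$ and then $\eps\to\infty$. The gain is then asymptotically at least $\lambda^2/11.1$, against at most $\lambda^2/16$ for independent reports. By the last part of Lemma~\ref{lem:vt}, the large-sample $\ell_2^2$ risk drops by more than $30\%$.
\end{remark}

\section{Lower bound}\label{sec:lb}
We now show that the nested subset schemes cannot be improved by more than a constant factor. We first bound the gain of an arbitrary $T$-report scheme, and then pass from the gain to the risk.

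\begin{theorem}\label{thm:lb}
For all $k\ge2$, $\eps>0$, $T\ge1$ and $n\ge k^2/\Gamma$, where $\Gamma=\cosh^T\!\eps-1$,
\[
r^{\ell_2^2}_{\eps,T,k,n}\ge\frac{k}{640\,n\Gamma},\qquad r^{\ell_1}_{\eps,T,k,n}\ge\frac{k}{640\sqrt{n\Gamma}} .
\]
\end{theorem}

\subsection{The effect of one report on the posterior}
Starting from the uniform prior, one report multiplies the squared norm of the posterior by at most $\cosh^2(\eps/2)$; see \cite[Lemma~4.2]{YB19}. By Proposition~\ref{prop:nested}, this bound cannot be iterated. The next lemma gives inequalities that can.

\begin{lemma}\label{lem:key}
Let $X$ have a distribution $w$ with positive entries, let $Y$ be the output of an $\eps$-private mechanism on input $X$, and let $w'$ be the posterior of $X$ given $Y$.

(a) For every $s\ge1/2$,
\[
\E\Big(\sum_x(w'_x)^{1+2s}\Big)^{1/2}\le\cosh(s\eps)\Big(\sum_xw_x^{1+2s}\Big)^{1/2}.
\]

(b) For every $\beta\ge1$ we have $\E\|w'\|_\beta\le\rho_\beta\|w\|_\beta$.
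\end{lemma}
Part (b) is a form of Arimoto's converse \cite{Arimoto73}, which is known to hold with feedback \cite{PV10}. Part (a) is the new ingredient.

\begin{IEEEproof}
In part (a) put $\beta=1+2s$. In both parts let $z_x=w'_x/w_x$ and $\nu_x=w_x^\beta/\sum_{x'}w_{x'}^\beta$. Then $\E z_x=1$, and $\sum_x(w'_x)^\beta/\sum_xw_x^\beta=\sum_x\nu_xz_x^\beta$. Let $a=\min_xz_x$. Privacy gives $z_x\in[a,\lambda a]$ for all $x$, and $\sum_xw_xz_x=1$ gives $a\in[1/\lambda,1]$.

(a) Define
\[
H_a=\lambda^sa^{2s},\qquad K=\frac{\lambda^\beta-1}{2\lambda^s(\lambda-1)},\qquad
f_a(z)=\frac12\Big(\frac{z^\beta}{H_a}+H_a\Big)-K(z-1).
\]
The function $f_a$ is convex, and the choice of $K$ makes $f_a(a)=f_a(\lambda a)$. So on $[a,\lambda a]$ it is at most
\[
f_a(a)=\tfrac12\big(\lambda^{-s}a+\lambda^sa^{2s}\big)-K(a-1).
\]
Since $2s\ge1$, this expression is convex in $a$. At $a=1$ it equals $\cosh(s\eps)$. At $a=1/\lambda$ it equals $f_{1/\lambda}(1)$, which is again $\cosh(s\eps)$. Hence $f_a(z_x)\le\cosh(s\eps)$ for every $x$. By the inequality of arithmetic and geometric means,
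\[
\Big(\sum_x\nu_xz_x^\beta\Big)^{1/2}\le\frac12\Big(\frac{\sum_x\nu_xz_x^\beta}{H_a}+H_a\Big)\le\cosh(s\eps)+K\sum_x\nu_x(z_x-1).
\]
The constant $K$ does not depend on $Y$, so the last term has mean zero.

(b) Write $\sum_x\nu_xz_x=a(1+\theta(\lambda-1))$ with $\theta\in[0,1]$. Convexity gives $\sum_x\nu_xz_x^\beta\le a^\beta(1+\theta(\lambda^\beta-1))$. Therefore $(\sum_x\nu_xz_x^\beta)^{1/\beta}\le\rho_\beta\sum_x\nu_xz_x$, and we take expectations.
\end{IEEEproof}

Define
\[
\Psi(s)=\begin{cases}\ln\rho_{1/(1-s)},&0\le s\le1/2,\\ \ln\cosh(s\eps),&1/2\le s\le1.\end{cases}
\]

\begin{corollary}\label{cor:gain}
Every $T$-report scheme satisfies $1+G\le k^{1-s}e^{T\Psi(s)}$ for all $s\in[0,1]$. In particular, $G\le\cosh^T\!\eps-1$.
\end{corollary}
\begin{IEEEproof}
For $s\ge1/2$, the Cauchy--Schwarz inequality gives $\|q\|_2^2\le\sum_xq_x^{1+s}\le(\sum_xq_x^{1+2s})^{1/2}$. For $s\le1/2$ we have $\|q\|_2^2\le\|q\|_{1/(1-s)}$. In both cases the right-hand side equals $k^{-s}$ at $q=p_U$. Applying Lemma~\ref{lem:key} to each report, conditionally on the earlier ones, we obtain $\E\|q\|_2^2\le k^{-s}e^{T\Psi(s)}$.
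\end{IEEEproof}

\subsection{From the gain to the risk: Proof of Theorem~\ref{thm:lb}}
The theorem follows from Corollary~\ref{cor:gain} and the next lemma. The lemma is a standard use of the van Trees inequality \cite{GL95}, which was applied to local privacy in \cite{BCO20}. We give the proof because we need constants that do not depend on $Q$.

\begin{lemma}\label{lem:vt}
If $G(Q)\le G_0$ and $n\ge k^2/G_0$, then
\[
r^{\ell_2^2}_{k,n}(Q)\ge\frac k{640\,nG_0},\qquad r^{\ell_1}_{k,n}(Q)\ge\frac k{640\sqrt{nG_0}}.
\]
If $Q$ is symmetric and $G(Q)>0$, then $n\,r^{\ell_2^2}_{k,n}(Q)\to(k-1)^2/(kG(Q))$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $0<a\le1/4$. Let $\xi_1,\dots,\xi_k$ be i.i.d.\ with density $a^{-1}\cos^2(\pi\xi/(2a))$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Put $p_x=(1+\xi_x-\bar\xi)/k$, where $\bar\xi$ is the average of the $\xi_x$. Then $p\in\Delta_k$ and $|kp_x-1|\le2a$. After clipping the estimator, we may assume that $|k\hat p_x-1|\le2a$ as well.

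The gradient in $\xi$ of the log-likelihood of one transcript is $Z=(q-p_U)/(k\langle p,q\rangle)$. The law of the transcript under $p$ has density $k\langle p,q\rangle\ge1-2a$ with respect to its law under $p_U$. Hence $Z$ has mean zero and
\begin{equation}\label{eq:score}
\E\|Z\|_2^2\le\frac{G_0}{k(1-2a)}.
\end{equation}
Let $\Xi$ be the gradient in $\xi$ of the logarithm of the joint density of $\xi$ and the data. Integration by parts gives $\E\langle\hat p-p,\Xi\rangle=\sum_x\partial p_x/\partial\xi_x=1-1/k$. The $n$ scores and the score of the prior are orthogonal, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:vt}
\E\|\hat p-p\|_2^2\ge\Big(1-\frac1k\Big)^2\Big(\frac{nG_0}{k(1-2a)}+\frac{k\pi^2}{a^2}\Big)^{-1}.
\end{equation}
Take $a=k/(4\sqrt{nG_0})$. Since $2+16\pi^2<160$, the right-hand side is at least $k/(640nG_0)$. Moreover $|\hat p_x-p_x|\le4a/k=(nG_0)^{-1/2}$, so $\|\hat p-p\|_1\ge\sqrt{nG_0}\,\|\hat p-p\|_2^2$. This proves both bounds. For the limit, take $G_0=G(Q)$ and $a=n^{-1/4}$ in \eqref{eq:vt}, and compare with Proposition~\ref{prop:est}.
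\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:lb} also holds for fully interactive protocols. Suppose that the next speaker and her $\eps$-private mechanism are functions of all earlier reports of all users, and that each user speaks at most $T$ times. The probability of the full transcript is $\prod_j\langle p,f_j\rangle$, where $f_j(x)$ is the product of the transition probabilities of user $j$ on input $x$. Put $q_j=f_j/\|f_j\|_1$. The score of the data is $\sum_jZ_j$, where $Z_j=(q_j-p_U)/(k\langle p,q_j\rangle)$.

For fixed $p$, the vector $Z_j$ is a linear function of the posterior of $X^{(j)}$. Along the protocol it is therefore a martingale, starting from zero. Only one of these martingales moves at each step, so the $Z_j$ are orthogonal. Giving $X^{(j)}$ alone the uniform law divides the probability of the transcript by $k\langle p,q_j\rangle$ and makes $q_j$ the posterior of $X^{(j)}$. Under this law, Lemma~\ref{lem:key}(a) shows that $(\sum_xq_{j,x}^3)^{1/2}(\cosh\eps)^{-N_j}$ is a supermartingale, where $N_j$ counts the reports of user $j$ so far. Thus each $Z_j$ satisfies \eqref{eq:score} with $G_0=\Gamma$, and the rest of the proof is unchanged.
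\end{remark}

\subsection{Asymptotic behavior of the risk}
Proposition~\ref{prop:ub} and Theorem~\ref{thm:lb} together give our main result.

\begin{theorem}\label{thm:main}
Let $\ln k\ge T\min(\eps,3\eps^2/2)$ and $n\ge k^2/(\cosh^T\!\eps-1)$. Then, with absolute constants,
\[
r^{\ell_2^2}_{\eps,T,k,n}=\Theta\Big(\frac k{n(\cosh^T\!\eps-1)}\Big),\qquad
r^{\ell_1}_{\eps,T,k,n}=\Theta\Big(\frac k{\sqrt{n(\cosh^T\!\eps-1)}}\Big).
\]
\end{theorem}

Some condition on $k$ is necessary, because the gain never exceeds $k-1$. Without privacy the two risks have orders $1/n$ and $\sqrt{k/n}$. The next theorem gives the exponential price of privacy for every growth rate of the alphabet.

\begin{theorem}\label{thm:exp}
Fix $\eps,R>0$. Let $T\to\infty$ with $(\ln k)/T\to R$ and $n\ge k^2$. Then
\[
\lim\frac1T\ln\big(n\,r^{\ell_2^2}_{\eps,T,k,n}\big)=\lim\frac2T\ln\Big(\sqrt{\tfrac nk}\;r^{\ell_1}_{\eps,T,k,n}\Big)=E(R):=\max_{0\le s\le1}\{sR-\Psi(s)\}.
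\]
\end{theorem}
\begin{IEEEproof}
For the lower bounds, use Corollary~\ref{cor:gain} and apply Lemma~\ref{lem:vt} with $G_0=k^{1-s}e^{T\Psi(s)}\ge1$. In Appendix~\ref{ap:exp} we construct schemes with
\begin{equation}\label{eq:ach}
(1+G)/k=\E\|q\|_2^2\ge e^{-TE(R)-o(T)}.
\end{equation}
By the first part of Proposition~\ref{prop:ub}, we may assume that $G\ge1/6$ for large $T$, so that $G\ge(1+G)/7$. The upper bounds follow from Proposition~\ref{prop:est}.
\end{IEEEproof}

The proof shows that $E(R)=R-\ln\cosh\eps$ for $R\ge\eps\tanh\eps$. For smaller $R$, the derivative of $sR-\Psi(s)$ at $s=1$ is negative and $E(R)$ is strictly larger. So $\ln k\approx T\eps\tanh\eps$ is the exact threshold above which Theorem~\ref{thm:main} holds in the exponent.

\begin{remark}\label{rem:pair}
Theorem~\ref{thm:lb} does not follow from any privacy guarantee stated for pairs of inputs. Let $\sigma_1,\dots,\sigma_T$ be i.i.d.\ signs, positive with probability $\lambda/(1+\lambda)$, and let $\eps'=\eps|\sum_t\sigma_t|$. Consider the mechanism that publishes $\eps'$ and sends one optimal subset report at level $\eps'$. On any two inputs it is a post-processing of binary randomized response at the published level $\eps'$, which is equivalent to $T$ independent randomized responses at level $\eps$. It therefore enjoys every guarantee that the optimal composition theorem \cite{KOV17} gives for $T$ reports. Yet as $k\to\infty$ its gain tends to
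\[
\E\sinh^2(\eps'/2)=\tfrac14\big((2\cosh\eps-1)^T-1\big),
\]
which is exponentially larger than $\Gamma$.
\end{remark}

\begin{remark}
For reports with fixed levels $\eps_1,\dots,\eps_T$, the same proof gives Theorem~\ref{thm:lb} with $\Gamma=\prod_t\cosh\eps_t-1$. We have proved a matching upper bound only for equal levels. We also leave open the best constants, and the best gain of general reports that are conditionally independent given the sample.
\end{remark}

\appendices
\section{Proof of Proposition~\ref{prop:nested}}\label{ap:nested}
(a) \emph{The parameters.} Let $\kappa=\tau^2/8$. As a function of real $t\in[0,T]$, $A_t$ is convex, nonpositive, and zero at both ends, and its derivative is at most $2\kappa/\tau$ in absolute value. Hence
\begin{equation}\label{eq:alpha}
\alpha_1\le\dots\le\alpha_T,\qquad\alpha_1\le0,\qquad\sum_t\alpha_t=0,\qquad|\alpha_t|\le\frac\tau4\le\frac\eps4 .
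\end{equation}
Comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_t\alpha_t^2\le2\int_0^\infty\frac{(2\kappa/\tau)^2}{(1+\kappa u)^2}\,du=1,\qquad
\sum_{t=1}^Te^{\tau A_t}\le1+\frac2\kappa\le\frac{17}{\tau^2}.
\end{equation}

(b) \emph{Change of measure.} Let $V$ be the law under which the $b_t$ are i.i.d.\ with $V(b_t)=\lambda^{b_t}/(2\cosh\eps)$. Their mean is $\tau$. Since $P(b_t)=e^{-\alpha_tb_t/2}/(2\cosh(\alpha_t/2))$ and $\cosh(\alpha/2)\le e^{\alpha^2/8}$, we have
\[
\lambda^{J_T}P(b)\ge e^{-1/8}\cosh^T\!\eps\cdot V(b)\exp\Big(-\frac12\sum_t\alpha_tb_t\Big).
\]
The sum in the exponent has $V$-mean zero. Also
\[
\ln\E_V\lambda^{J_T}=T\ln\frac{\cosh2\eps}{\cosh\eps}=T\int_\eps^{2\eps}\tanh u\,du\le T\min(\eps,3\eps^2/2)\le\ln k.
\]
Lemma~\ref{lem:formula} and Jensen's inequality, applied to the exponential and then to the logarithm, now give
\begin{equation}\label{eq:jensen}
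1+G\ge\cosh^T\!\eps\cdot\frac{\exp(-1/8+\E_V\ln\mu_T)}{1+\E_VM}.
\end{equation}

(c) \emph{The numerator.} By the gambler's ruin formula, the infinite walk with step law $V$ ever falls $j$ levels below its starting point with probability $\lambda^{-2j}$. So $\E_V(-m_T)\le1/(\lambda^2-1)$, and
\[
\pi_t:=\E_VI_t^T\ge V(b_t=1)(1-\lambda^{-2})=\tau .
\]
From $\sum_tI_t^T=J_T-m_T$ we obtain
\begin{equation}\label{eq:excess}
\sum_t(\pi_t-\tau)=\E_V(-m_T)\le\frac1{\lambda^2-1}\le\frac1{2\eps}.
\end{equation}
By \eqref{eq:mu}, \eqref{eq:alpha} and \eqref{eq:excess},
\[
\E_V\ln\mu_T=\eps\,\E_Vm_T+\sum_t\alpha_t(\pi_t-\tau)\ge-\frac58 .
\]

(d) \emph{The denominator.} Fix $t$, and for $0\le u\le t$ put $F_u=J_u-\min_{u\le v\le t}J_v\ge0$. The minimum increases from $u-1$ to $u$ by exactly $I_u^t$, so $I_u^t=b_u+F_{u-1}-F_u$. Summing by parts, and using $F_t=0$, $\alpha_1\le0$ and $m_t\le0$, we find
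\[
\ln\mu_t\le\sum_{u=1}^t\alpha_ub_u+\sum_{u=1}^{t-1}(\alpha_{u+1}-\alpha_u)F_u=:\Sigma_1+\Sigma_2 .
\]
Hoeffding's lemma and \eqref{eq:sums} give $\E_Ve^{2\Sigma_1}\le e^{2\tau A_t+2}$. Since $V(F_u\ge j)\le\lambda^{-2j}$, we have $\E_V\lambda^{F_u}\le1+1/\lambda\le2$. The coefficients of $2\Sigma_2$ are nonnegative and add up to at most $\eps$, so convexity gives $\E_Ve^{2\Sigma_2}\le2$. By the Cauchy--Schwarz inequality,
\[
\E_V\mu_t\le\sqrt2\,e\cdot e^{\tau A_t}.
\]
The variable $\mu_t$ depends only on $b_1,\dots,b_t$. The event that $J_v\ge J_t$ for all $v\in[t,T]$ depends only on the later steps, and has probability $\pi_t/V(b_t=1)\le2\pi_t$. Hence $\E_V[I_t^T\mu_t]\le2\pi_t\E_V\mu_t$. Using $1-\lambda^{-1}\le\tau\le\eps$ together with \eqref{eq:sums} and \eqref{eq:excess}, we conclude that
\[
\E_VM\le1+2\sqrt2\,e\,\tau\Big(\tau\sum_te^{\tau A_t}+\sum_t(\pi_t-\tau)\Big)\le1+2\sqrt2\,e\cdot17.5<136 .
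\]
Since $137e^{3/4}<300$, the proposition follows from \eqref{eq:jensen}.

\section{Proof of \eqref{eq:ach}}\label{ap:exp}
(a) \emph{The case $R\ge\eps\tanh(\eps/2)$.} Use the nested subset scheme with all $\alpha_t=0$. On the event $m_T=0$ we have $\mu_t=1$ for all $t$, and $M\le T+1$. By the ballot theorem, $P(m_T=0,J_T=j)\ge P(J_T=j)/(T+1)$ for $j\ge0$. Lemma~\ref{lem:formula} gives
\[
\E\|q\|_2^2\ge\frac{P(J_T=j)\min(1,\lambda^j/k)}{(T+1)(T+2)} .
\]
Choose $s\in[1/2,1]$ with $\eps\tanh(s\eps)=\min(R,\eps\tanh\eps)$, and let $j=T\tanh(s\eps)+O(1)$ have the parity of $T$. Stirling's formula gives $P(J_T=j)=\cosh^T(s\eps)\lambda^{-sj}e^{o(T)}$. Either $s=1$ and $\lambda^j\le ke^{o(T)}$, or $\lambda^j=ke^{o(T)}$. In both cases the bound equals $e^{-T(sR-\Psi(s))+o(T)}$, which implies \eqref{eq:ach}.

(b) \emph{Parameters for $R<\eps\tanh(\eps/2)$.} Fix $\beta\in(1,2]$, and let $u=\beta-1$ and $s=u/\beta$. The ratio in \eqref{eq:rho} equals $1$ at both ends of $[0,1]$ and exceeds $1$ inside. It is maximized at its unique stationary point
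\[
\theta=\frac{\lambda^\beta-1-\beta(\lambda-1)}{u(\lambda-1)(\lambda^\beta-1)} .
\]
Put $N_1=1+\theta(\lambda-1)$, $N_\beta=1+\theta(\lambda^\beta-1)$, $\eta=\theta\lambda/N_1$ and $\phi=\theta\lambda^\beta/N_\beta$. Stationarity says that $\phi-\eta=u(\eta-\theta)$. Let $D(\cdot\|\cdot)$ be the binary relative entropy, and put $R_\beta=D(\phi\|\theta)=\beta\eps\phi-\ln N_\beta$. Direct calculation gives
\begin{gather}
D(\phi\|\eta)=u\eps\phi-\ln(N_\beta/N_1)=sR_\beta-\Psi(s),\label{eq:cost}\\
\eps(\phi-\theta)-R_\beta=D(\theta\|\eta)-D(\phi\|\eta).\label{eq:slack}
\end{gather}

We claim that \eqref{eq:slack} is nonnegative. Substituting the value of $\theta$ and using $\lambda^u-1\le u(\lambda-1)$, we get
\[
1-\beta\eta=\frac u{\lambda^u-1}-\frac1{\lambda-1}\ge0,
\]
that is, $2\eta-1\le(1-u)\eta$. Let $\delta=\eta-\theta$ and $v(z)=z(1-z)$. For $t\in[0,1]$ we have $tu\delta\le\phi-\eta\le1-\eta$, and so
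\[
v(\eta+tu\delta)-u^2v(\eta-t\delta)=(1+u)\big[(1-u)\eta(1-\eta)-(2\eta-1)tu\delta\big]\ge0 .
\]
Taylor's formula reads $D(\eta+z\|\eta)=z^2\int_0^1\frac{1-t}{v(\eta+tz)}\,dt$. Comparing the integrands for $z=u\delta$ and $z=-\delta$ proves the claim.

(c) \emph{The scheme.} Each report consists of a set $S_t\subseteq\cX$ and a bit $c_t$. Under the reference law $P$, each symbol lies in $S_t$ with probability $\theta$, and $c_t=1$ with probability $\eta$, all independently. Let
\[
W_t(x)=\sum_{i\le t}(\one\{x\in S_i\}-\phi),\qquad C_t=\sum_{i\le t}(c_i-\theta),\qquad B=T^{2/3}.
\]
Call $x$ \emph{active} in round $t$ if $|W_i(x)|\le B$ for all $i<t$. A user whose sample $x$ is not active reports according to $P$. If $x$ is active, she uses the density $\lambda^{\one\{x\in S_t\}-c_t}$ with respect to $P$. This density has mean $N_1(1-\eta+\eta/\lambda)=1$. Under it, $x\in S_t$ with probability $\eta$ and $c_t=1$ with probability $\theta$, independently. For a given report all the densities lie in $\{\lambda^{-c_t},\lambda^{1-c_t}\}$, so this is a symmetric $T$-report scheme.

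The bit plays the role of a confirmation signal, as in feedback coding \cite{YI79}. The analysis follows an atypically favorable realization of the channel, as in \cite{DK79}.

(d) \emph{Its gain.} If $\zeta$ is the last round in which $x$ is active, then $|W_\zeta(x)|\le B+1$, and the likelihood ratio of the transcript is
\[
L(x)=\exp\big(\eps[\zeta(\phi-\theta)+W_\zeta(x)-C_\zeta]\big).
\]
Since $\E_Pe^{\beta\eps W_t(x)}=e^{-tR_\beta}$, Markov's inequality gives $P(\zeta=t)\le e^{-tR_\beta+O(B)}$. Under $P$, $\zeta$ is independent of the bits $c=(c_1,\dots,c_T)$. As \eqref{eq:slack} is nonnegative, on the event $\max_t|C_t|\le B$ we obtain
\begin{equation}\label{eq:others}
\E_P[L(x)|c]\le\exp\big(T[\eps(\phi-\theta)-R_\beta]+o(T)\big).
\end{equation}

Let the true sample be $1$, and let $\mathcal A$ be the event that $|W_t(1)|\le B$ and $|C_t|\le B$ for all $t$. On $\mathcal A$ the symbol $1$ is always active, and $L(1)=e^{T\eps(\phi-\theta)+o(T)}$. If the indicators $\one\{1\in S_t\}$ and the bits $c_t$ were independent with means $\phi$ and $\theta$, then $\mathcal A$ would have probability $1-o(1)$ by Kolmogorov's inequality. Changing the first mean from $\phi$ to $\eta$ shows that its true probability is $e^{-TD(\phi\|\eta)+o(T)}$.

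Given $c$ and the memberships of the symbol $1$, the memberships of the other symbols have their reference law. So Jensen's inequality and \eqref{eq:others} give
\[
\E\|q\|_2^2=\E[q_1|X=1]\ge\frac{e^{-TD(\phi\|\eta)+o(T)}}{1+ke^{-TR_\beta+o(T)}} .
\]
The function $\beta\mapsto R_\beta$ is continuous on $(1,2]$, and $R_2=\eps\tanh(\eps/2)>R$. If $R=R_\beta$ for some $\beta$, then \eqref{eq:ach} follows from \eqref{eq:cost}. Otherwise $R<R_\beta$ for all $\beta\in(1,2]$. In that case, letting $\beta\to1$ and using $D(\phi\|\eta)\le u\eps$, we obtain schemes with $\E\|q\|_2^2\ge e^{-o(T)}$. Since $E(R)\ge0$, this again gives \eqref{eq:ach}.

\begin{thebibliography}{99}
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{DJW18} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.
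\bibitem{EPK14} \'U. Erlingsson, V. Pihur, and A. Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{Proc. ACM CCS}, 2014.
\bibitem{DKY17} B. Ding, J. Kulkarni, and S. Yekhanin, ``Collecting telemetry data privately,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{Tang17} J. Tang, A. Korolova, X. Bai, X. Wang, and X. Wang, ``Privacy loss in Apple's implementation of differential privacy on macOS 10.12,'' arXiv:1709.02753, 2017.
\bibitem{YB18} M. Ye and A. Barg, ``Optimal schemes for discrete distribution estimation under locally differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1702.00610.
\bibitem{Wang16} S. Wang, L. Huang, P. Wang, Y. Nie, H. Xu, W. Yang, X.-Y. Li, and C. Qiao, ``Mutual information optimally local private discrete distribution estimation,'' arXiv:1607.08025, 2016.
\bibitem{YB19} M. Ye and A. Barg, ``Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$,'' \emph{Electron. J. Statist.}, vol.~13, 2019; arXiv:1810.07283.
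\bibitem{Pan26} M. Pan, ``Strict optimality of frequency and distribution estimation under local differential privacy,'' arXiv:2603.11523, 2026.
\bibitem{Mironov17} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{Shvets26} A. Shvets, ``Growing alphabets in canonical shuffle experiments: Likelihood-ratio laws, estimation bounds, and low-budget equivariant design,'' arXiv:2603.18080, 2026.
\bibitem{KOV17} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{JMNR19} M. Joseph, J. Mao, S. Neel, and A. Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. IEEE FOCS}, 2019.
\bibitem{NTL23} S.-H. Nam, V. Y. F. Tan, and S.-H. Lee, ``Optimal private discrete distribution estimation with one-bit communication,'' arXiv:2310.11005, 2023.
\bibitem{WBLJ17} T. Wang, J. Blocki, N. Li, and S. Jha, ``Locally differentially private protocols for frequency estimation,'' in \emph{Proc. USENIX Security}, 2017.
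\bibitem{FRPU94} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol.~23, 1994.
\bibitem{Arimoto73} S. Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{PV10} Y. Polyanskiy and S. Verd\'u, ``Arimoto channel coding converse and R\'enyi divergence,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{GL95} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{BCO20} L. P. Barnes, W.-N. Chen, and A. \"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.
\bibitem{YI79} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
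\bibitem{DK79} G. Dueck and J. K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\end{thebibliography}

\end{document}
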